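# Distributed Experimentation with the Fewest Agents and the Least Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A central planner observes $I$ myopic agents who play the same Brownian bandit until time $T$, and can influence them only by permanently discarding arms. Lobel, Mani and Reed showed that logarithmic regret is attainable if there are $12\log T$ agents and no two arms have the same drift. We remove the assumption on the drifts, and we determine both the number of agents needed and the optimal regret. Logarithmic regret on every instance is attainable if and only if $I\ge(1-o(1))\log_2T$, for any fixed number of arms and with ties allowed. In this range we identify the optimal coefficient of $\log(IT)$ and give a policy that attains it. If $\Delta_j$ is the gap of suboptimal arm $j$, the coefficient is strictly above the centralized value $\sum_j2/\Delta_j$ and at most $\sum_j4/\Delta_j$. The constant 4 cannot be lowered. Nearly tied arms do affect the worst-case regret: the rate $T^{1/2+o(1)}$ with $J$ arms takes $\Theta(J\log T)$ agents.

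## 1. Introduction

A regulator or a firm often sees the outcomes of many decision makers without being able to direct them. Each decision maker relies on personal experience and chooses the option that currently looks best. The regulator may still be able to withdraw an option from everyone. Lobel et al. [2025] modeled this situation as a continuous-time bandit and asked how much experimentation withdrawals alone can produce.

Their main result (Theorem 11 and Corollary 4 of that paper) assumes that the drifts of any two of the $J$ arms differ by at least $2\Delta>0$, and that $I\ge12\log T$. It gives a policy whose regret bound has leading term

$$
(\mu_{\max}-\mu_{\min})\Big(\frac{576J}{\Delta^2}+\frac{\sqrt{2\pi}}{\log 2}\Big)\log(IT).
$$

They also show that $o(\log T)$ agents are too few, and they argue that ties among suboptimal arms raise the requirement to $J\log T$ agents. This leaves three questions.

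The first is how many agents are needed. We show that the threshold is $\log_2T\approx1.44\log T$. An agent who compares two similar arms settles on the worse one with probability close to $1/2$. All agents do so with probability close to $2^{-I}$, and this event can cost the planner the whole horizon. We show that this is the only obstruction to logarithmic regret.

The second question is whether the arms must be separated. They need not be. If all agents settle on equally poor arms, the planner cannot prove that any of these arms is suboptimal. It can, however, prove that one of them is almost redundant, and discarding that arm releases its agents. With this rule, $\log_2T$ agents give logarithmic regret for every drift vector. The same rule shows that the impossibility result for ties in Lobel et al. [2025, Theorem 12] does not hold as stated.

The third question is how much decentralization costs. For fixed $J$ and $\boldsymbol\mu$, we show that the optimal regret is $(C+o(1))\log(IT)$. Here $C$ is the value of a deterministic optimization problem over the discarding times, and

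$$
\sum_{j:\Delta_j>0}\frac2{\Delta_j}\;<\;C\;\le\;\sum_{j:\Delta_j>0}\frac4{\Delta_j}
$$

whenever some arm is suboptimal. The left side is the Lai–Robbins constant. Decentralization therefore always has a cost, but the cost is at most a factor of two. On separated instances, our coefficient is at most $2(1+\log J)/\Delta$, whereas the earlier one is at least $1152J(J-1)/\Delta$.

We complement these asymptotic results with a finite-horizon bound that needs no separation, and with bounds on the worst-case regret. The latter show where $J\log T$ agents really are necessary.

## 2. Related Work

The closest work is Lobel et al. [2025], and we know of no later improvement of its bounds. We take from it the model, the description of a myopic agent through running minima, and the idea of comparing arms with a non-decreasing anchor. The theory of follow-the-leader allocations in continuous time is due to Mandelbaum [1987]. Our analysis differs in comparing sample paths under all discarding schedules at once. This handles the dependence that the planner's decisions create between agents.

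Failures of greedy learning are studied by Banihashem et al. [2023], Slivkins et al. [2025] and Banihashem et al. [2026]. That independent groups of greedy agents can supply exploration is a central idea of Immorlica et al. [2020], and it also appears in Hedden and Raghavan [2026]. These papers do not consider a planner who discards arms.

Our statistical tools come from centralized problems. The benchmark is that of Lai and Robbins [1985]. Expressing optimal regret through information constraints, and attaining it by estimating, optimizing and then testing, follows Graves and Lai [1997] and Lattimore and Szepesvári [2017]. Elimination up to a tolerance appears in Even-Dar et al. [2006]. Our confidence bounds use the normal mixture of Robbins and Siegmund [1970], and our test is a likelihood ratio test in the style of Garivier and Kaufmann [2016] and Tirinzoni and Degenne [2022].

Garivier et al. [2016] proved that $4/\Delta$ is the optimal coefficient for explore-then-commit strategies that sample two Gaussian arms with gap $\Delta$ equally. Our constant reduces to theirs when there are two arms and very many agents. In our problem the planner cannot choose the sampling proportions, and the agents may abandon the best arm altogether.

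## 3. Model

There are $J\ge2$ arms with unknown drifts $\boldsymbol\mu\in\mathbb R^J$, $I$ agents, and a horizon $T\ge1$. Logarithms are natural unless a base is shown. After spending effort $s$ on arm $j$, agent $i$ has earned $\mu_js+B^i_j(s)$ from it, where the $B_j^i$ are independent standard Brownian motions. The agent's drift estimate, its lower envelope, and its all-time minimum are

$$
\hat\mu^i_j(s)=\frac{\mu_js+B^i_j(s)}{1+s},\qquad \underline\mu^i_j(s)=\inf_{r\le s}\hat\mu^i_j(r),\qquad M^i_j=\underline\mu^i_j(\infty).
$$

A *schedule* is a vector $\boldsymbol d\in[0,\infty]^J$ with at least one infinite entry. Arm $j$ is *available* at time $t$ if $t<d_j$. An *allocation* is a vector $\boldsymbol\tau(t)$ of non-decreasing cumulative efforts, starting at zero, such that $\sum_j\tau_j(t)=t$ and $\tau_j$ is constant after $d_j$. Each agent works on an available arm with the highest estimate.

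The planner knows $I$ and $T$ and observes all efforts and rewards. These generate a filtration $(\mathcal H_t)$. A policy $\pi$ is a random schedule $\boldsymbol D$ whose entries are stopping times. Let $n_j(t)$ and $S_j(t)$ be the total effort on arm $j$ and the total reward from it, and put $W_j=S_j-\mu_jn_j$.

We use three known facts.

**(A)** A myopic allocation almost surely satisfies

$$
\underline\mu_j(\tau_j(t))\ge\underline\mu_k(\tau_k(t))\quad\text{for all }j,k\text{ and all }t\le d_k. \tag{1}
$$

See Mandelbaum [1987] and Lobel et al. [2025, Lemma 1 and Corollary 2].

**(B)** For $s>0$, the variable $\underline\mu_j(s)$ has a continuous distribution. Moreover, $\mathbb P(M_j\le x)=e^{2x(\mu_j-x)}$ for $x\le\min(0,\mu_j)$, so $M_j$ is finite and has no atoms. These are consequences of the formula for a Brownian motion crossing a line [Lobel et al., 2025, Lemma 3].

**(C)** Allocations do not anticipate future rewards. By multiparameter optional sampling, the $W_j$ are therefore orthogonal continuous martingales with $\langle W_j\rangle=n_j$. At a stopping time $\zeta\le T$, Girsanov's formula reads

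$$
\frac{d\mathbb P_{\boldsymbol\lambda}}{d\mathbb P_{\boldsymbol\mu}}\Big|_{\mathcal H_\zeta}=\exp\Big(\sum_k(\lambda_k-\mu_k)W_k(\zeta)-\frac12\sum_k(\lambda_k-\mu_k)^2n_k(\zeta)\Big).
$$

Write $\Delta_j=\max_k\mu_k-\mu_j$ and $U=\{j:\Delta_j>0\}$. Unless stated otherwise, the analysis labels the arms so that arm 1 is optimal. The regret is

$$
Z_\pi(T,\boldsymbol\mu)=\sum_{j\in U}\Delta_j\,\mathbb E[n_j(T)].
$$

In asymptotic statements $J$ is fixed, $T\to\infty$, and $I=I_T$. A policy, meaning one policy for each horizon, is *consistent* if $Z_\pi(T,\boldsymbol\mu)=o((IT)^a)$ for all $a>0$ and all $\boldsymbol\mu$. We set

$$
L=\log(IT),\qquad h_T=L/I,\qquad \eta=1/\log L.
$$

Thus $h_T$ is the time the agents need to exert total effort $L$. Since $h_T=(\log T+\log I)/I$, the condition $\liminf I/\log_2T\ge1$ is equivalent to $\limsup h_T\le\log2$.

## 4. Single Agent with a Fixed Schedule

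This section treats one agent and a deterministic schedule, and omits the index $i$. All proofs are in the appendix.

### 4.1 Structural Results

We first show that the allocation is a stable function of the schedule.

**Lemma 1.** *On a single event of probability one, every schedule $\boldsymbol d$ has exactly one allocation $\boldsymbol\tau(\cdot;\boldsymbol d)$ satisfying (1), and the following hold.*

*(i) For $t,t'\le A$,*
$$\|\boldsymbol\tau(t;\boldsymbol d)-\boldsymbol\tau(t';\boldsymbol d')\|_1\le|t-t'|+2\sum_j|d_j\wedge A-d'_j\wedge A|.$$

*(ii) For $r>0$, $\boldsymbol\tau(t+r;\boldsymbol d+r\boldsymbol 1)\ge\boldsymbol\tau(t;\boldsymbol d)$ in every coordinate.*

The event does not depend on the schedule. Hence, under any policy, agent $i$ follows $\boldsymbol\tau^i(\cdot;\boldsymbol D)$. The next lemma gives comparisons between arms that no policy can alter.

**Lemma 2.** *(i) Let $u\in(0,\infty]$ and suppose $\underline\mu_k(u)>\underline\mu_j(u')$. Under every schedule, if $t\le d_k$ and $\tau_k(t)\le u$, then $\tau_j(t)<u'$.*

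*(ii) For $u>0$ and $j\ne1$, the event $\{\underline\mu_1(u)>\underline\mu_j(u)\}$ has probability at least $1/2$. If $\Delta_j>0$, its probability converges to a limit strictly above $1/2$ as $u\to\infty$. The intersection of these events over all $j\neq1$ has probability at least $1/J$.*

### 4.2 Expected Effort

For $h>0$, define the expected effort on the time scale $h$ by

$$
\boldsymbol m(s;\boldsymbol d,\boldsymbol\mu,h)=h^{-1}\,\mathbb E_{\boldsymbol\mu}[\boldsymbol\tau(hs;h\boldsymbol d)].
$$

For $h=0$, let $\boldsymbol m$ be the allocation that divides effort equally among the available arms. We omit $\boldsymbol\mu$ and $h$ when they are fixed.

**Lemma 3.** *(i) The function $\boldsymbol m$ is jointly continuous, including at $h=0$, and obeys the bound of Lemma 1(i). At $\boldsymbol\mu=\boldsymbol0$ it is the equal division for every $h$. Moreover,*
$$|m_j(s;\boldsymbol d,\boldsymbol\mu,h)-m_j(s;\boldsymbol d,\boldsymbol\lambda,h)|\le s^{3/2}h^{1/2}\|\boldsymbol\mu-\boldsymbol\lambda\|_\infty.$$

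*(ii) There is $p=p(\boldsymbol\mu,h)>0$ such that $m_k(s;\boldsymbol d)\ge p(s-1)$ whenever $s\le d_k$.*

*(iii) For $r>0$, $\boldsymbol m(s+r;\boldsymbol d+r\boldsymbol1)\ge\boldsymbol m(s;\boldsymbol d)$. The inequality is strict in each coordinate $k$ with $d_k=\infty$.*

The factor of two in our main result comes from the following comparison. Its proof couples the successive passage times of the drift estimates.

**Lemma 4.** *If $\mu_k\ge\mu_j$ and $s\le\min(d_j,d_k)$, then $m_k(s;\boldsymbol d)\ge m_j(s;\boldsymbol d)$.*

## 5. Multiple Agents with a Central Planner

We first prove lower bounds on the number of agents and on the regret. We then give a policy that meets both.

### 5.1 Regret Bounds

With fewer than $\log_2T$ agents, regret is polynomial even on fixed, separated instances.

**Theorem 1.** *Let $0<\beta<1$ and $b<1-\beta$. There are $\boldsymbol\mu^+,\boldsymbol\mu^-\in[0,1]^J$, each with distinct entries, such that for all large $T$, all $I\le\beta\log_2T$ and all policies $\pi$,*
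$$\max\{Z_\pi(T,\boldsymbol\mu^+),Z_\pi(T,\boldsymbol\mu^-)\}\ge T^b.$$

Above the threshold, total effort is close to its single-agent expectation, evaluated at the schedule that the planner actually uses.

**Lemma 5.** *Suppose $h_T\le1$ for all large $T$. Let $\mathcal F$ be the event that, for all $j$ and all $s\le1/\eta$,*
$$|W_j(h_Ts)|\le L^{2/3}\quad\text{and}\quad|n_j(h_Ts)-L\,m_j(s;\boldsymbol D/h_T,\boldsymbol\mu,h_T)|\le L^{2/3}.$$
*Then $\mathbb P(\mathcal F^c)=O(e^{-L^{1/4}})$, uniformly over policies.*

The evidence that an effort vector $\boldsymbol x$ provides against the optimality of arm $j$ is

$$
\begin{aligned}
G_j(\boldsymbol x,\boldsymbol\mu)&=\min_{\boldsymbol\lambda:\,\lambda_j=\max_k\lambda_k}\ \frac12\sum_kx_k(\mu_k-\lambda_k)^2\\
&=\min_{\mu_j\le y\le\max_k\mu_k}\ \frac12\Big[x_j(y-\mu_j)^2+\sum_kx_k(\mu_k-y)_+^2\Big].
\end{aligned}\tag{2}
$$

This function is continuous, non-decreasing in $\boldsymbol x$, and homogeneous of degree one in $\boldsymbol x$. It vanishes if $j$ is optimal.

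**Definition 1.** *The* optimal coefficient *is*

$$
C(\boldsymbol\mu,h)=\inf\Big\{\sum_{j\in U}\Delta_j\,m_j(d_j;\boldsymbol d)\ :\ G_j\big(\boldsymbol m(d_j;\boldsymbol d),\boldsymbol\mu\big)\ge1\ \text{ for all }j\in U\Big\},\tag{3}
$$

*where $\boldsymbol d$ ranges over schedules that are finite exactly on $U$.*

In words, the planner chooses the cheapest schedule under which there is one unit of evidence against each arm when it is discarded.

**Theorem 2.** *If $h_T\to h\in[0,\log2]$, then every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{Z_\pi(T,\boldsymbol\mu)}{\log(IT)}\ge C(\boldsymbol\mu,h)\qquad\text{for all }\boldsymbol\mu\in\mathbb R^J.$$

We can compare this coefficient with the centralized one.

**Proposition 1.** *Let $h\ge0$ and $U\ne\emptyset$. Then*
$$\sum_{j\in U}\frac2{\Delta_j}<C(\boldsymbol\mu,h)\le\sum_{j\in U}\frac4{\Delta_j},\qquad C(\boldsymbol\mu,0)=\sum_{j\in U}\frac{\Delta_j}{G_j(\boldsymbol1,\boldsymbol\mu)}.$$
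*For $J=2$ and any fixed $h$ and $\mu_2$, we have $\Delta_2\,C(\boldsymbol\mu,h)\to4$ as $\Delta_2\downarrow0$.*

### 5.2 The Proposed Policy

The policy has two parts. One follows an estimated solution of (3). The other takes over afterwards and limits the loss when the first part fails. We describe the second part first, since it has a finite-horizon guarantee of its own.

#### 5.2.1 Confidence Bounds

Let $\ell=3\log(2JIT)$ and $w(n)=\sqrt{\ell(1+n)}/n$. Define

$$
C_j^\pm(t)=\frac{S_j(t)}{n_j(t)}\pm w(n_j(t)),\qquad a_j(t)=\sup_{s\le t}C_j^-(s),
$$

with $C_j^\pm=\pm\infty$ when $n_j=0$. Direct substitution shows that

$$
n\ge1+16\ell/\delta^2\quad\Longrightarrow\quad w(n)\le\delta/4.\tag{4}
$$

To obtain the exact coefficient we also need a test that pools the arms. Put

$$
\Phi(t,\boldsymbol\lambda)=\sum_k\Big[\frac{(S_k(t)-\lambda_kn_k(t))^2}{2(1+n_k(t))}-\frac12\log(1+n_k(t))\Big].
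$$

Arm $j$ is *rejected* at time $t$ if $\Phi(t,\boldsymbol\lambda)\ge\log(2IT)$ for every $\boldsymbol\lambda$ with $\lambda_j=\max_k\lambda_k$.

**Lemma 6.** *Let $\mathcal E$ be the event that, at all times $t\le T$, no optimal arm is rejected and $C_j^-(t)<\mu_j<C_j^+(t)$ for all $j$. Under every policy, $\mathbb P(\mathcal E^c)\le1/(IT)$.*

#### 5.2.2 Discarding with a Tolerance

**Definition 2.** *For $\epsilon\ge0$, the* tolerant policy *$\pi^\epsilon$ discards an available arm $j$ as soon as another available arm $k$ satisfies*
$$a_k(t)\ge\max\{a_j(t),\,C_j^+(t)-\epsilon\}.$$
*If several arms qualify, the one with the smallest index is discarded and the condition is checked again.*

The last arm is never discarded, and the largest $a_k(t)$ among available arms never decreases. For $\epsilon=0$ this is essentially the anchor policy of Lobel et al. [2025]. A positive $\epsilon$ allows the planner to discard one of two tied arms.

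Let $g_j=\min_{k\ne j}|\mu_j-\mu_k|$, which may be zero, and put

$$
N_j=1+\frac{16\ell}{\max(\epsilon,g_j)^2},\qquad N=\sum_jN_j.
$$

**Theorem 3.** *For all $I,J,T,\boldsymbol\mu$ and $\epsilon\ge0$, the policy $\pi^\epsilon$ satisfies*
$$\mathbb E\Big[\sum_{j:\Delta_j>\epsilon}n_j(T)\Big]\le\big(17+JIe^{-I/8}\big)N+JIT\,2^{-I}+1.$$

For $I\ge\log_2T$, the term $JIT2^{-I}$ is at most $J\lceil\log_2T\rceil$. For $I\ge12\log T$ and $J\le T$, the whole bound is at most $26N+2$. On separated instances $N\le J(1+4\ell/\Delta^2)$, so $\epsilon=0$ recovers the order of the earlier bound. Each arm is now charged only for its own separation.

The proof is a counting argument. At any time, at most one available arm $j$ has received effort $N_j$ or more. If that arm is poor, the agents who prefer arm 1 to it must be working on arms that are still below their thresholds. Those arms can absorb at most $N$ units of effort in total.

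#### 5.2.3 Regret under the Proposed Policy

**Definition 3.** *The* scheduled policy *$\pi^\star$ uses the times $t_0=\eta h_T$ and $t_1=h_T/\eta$.*

1. *It discards nothing before $t_0$. At $t_0$ it computes $\tilde\mu_j=S_j(t_0)/n_j(t_0)$ (with $0/0=0$), the corresponding gaps $\tilde\Delta_j$, and $\tilde U=\{j:\tilde\Delta_j>\eta\}$.*
2. *It solves (3) with $(\tilde{\boldsymbol\mu},\tilde U,h_T)$ in place of $(\boldsymbol\mu,U,h)$, with $1+\eta$ on the right of the constraints, and with the finite entries restricted to $\{\eta,2\eta,\dots\}\cap(0,1/\eta)$. Let $\tilde{\boldsymbol d}$ be the lexicographically first minimizer. At time $h_T\tilde d_j$, it discards arm $j\in\tilde U$ if that arm is rejected. If the problem is infeasible, this step is skipped.*
3. *From $t_1$ on, it applies the rule of Definition 2 with $\epsilon=1/L$.*

The policy needs only $I$, $J$ and $T$ as inputs. Our main result is that it is optimal at every drift vector.

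**Theorem 4.** *Suppose $\liminf I_T/\log_2T\ge1$. For every $\boldsymbol\mu\in\mathbb R^J$,*
$$\limsup_{T\to\infty}\frac{Z_{\pi^\star}(T,\boldsymbol\mu)}{\log(IT)}\le\sum_{j:\Delta_j>0}\frac4{\Delta_j}.$$
*If in addition $h_T\to h$, then*
$$\lim_{T\to\infty}\frac{Z_{\pi^\star}(T,\boldsymbol\mu)}{\log(IT)}=C(\boldsymbol\mu,h),$$
*which matches the lower bound of Theorem 2.*

Theorems 1 and 4 together settle the number of agents.

**Corollary 1.** *For every $J\ge2$, a consistent policy exists if and only if $\liminf I_T/\log_2T\ge1$. In that case a single policy has regret $O(\log(IT))$ at every $\boldsymbol\mu$.*

### 5.3 The Cost of Nearly Tied Arms

Theorem 12 of Lobel et al. [2025] concerns policies with subpolynomial regret on separated instances. It asserts that, with fewer than $(1-\beta)J\log T$ agents, such a policy has polynomial regret when all suboptimal arms have gap $(\log T)^{-1/2}$.

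Theorem 3 gives a counterexample. Take $J=30$, $I=\lceil13\log T\rceil$ and $\epsilon=1/L$. Then $\pi^\epsilon$ has regret $O(\log T)$ on each separated instance and $O(\log^3T)$ on the tied instance. The earlier proof applies a two-arm lemma to $J$ arms. With two arms, discarding arm 2 requires information about arm 1. With three, information about arm 3 can suffice.

A requirement of order $J\log T$ does hold for the worst-case regret
$$Z^*(T)=\inf_\pi\sup_{\boldsymbol\mu\in[0,1]^J}Z_\pi(T,\boldsymbol\mu).$$

**Theorem 5.** *Suppose $I_T/\log_2T\to\beta\in(0,\infty)$, and let $\kappa=\beta\log_2\frac J{J-1}$. Then*
$$T^{\max\{\frac12,\;1-\beta,\;\frac23-\kappa\}-o(1)}\le Z^*(T)\le T^{\max\{\frac12,\;1-\beta,\;\frac23-\frac\kappa3\}+o(1)}.$$

The exponents agree when $J=2$, when $\beta\le1/3$, and when $\kappa\ge1/2$. As $J\to\infty$, both tend to $\max(1-\beta,2/3)$. Since $\frac1J\le\log\frac J{J-1}\le\frac1{J-1}$, the rate $T^{1/2+o(1)}$ is attainable with $\frac J2\log T$ agents. It is not attainable with $c\log T$ agents if $c<(J-1)/6$.

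## 6. Conclusion

A planner who can only discard arms needs $\log_2T$ myopic agents to obtain logarithmic regret, whether or not the arms are distinct. With that many agents, the optimal regret is given by the scheduling problem (3) and is within a factor of two of the centralized optimum.

Two questions remain open here. Theorem 5 leaves a gap in the worst-case exponent for intermediate numbers of agents. Also, $\pi^\star$ searches over schedules, and we do not know whether discarding each arm at its first rejection is already optimal.

## A. Appendix

### A.1 Proofs for Section 4

#### A.1.1 Proof of Lemma 1

Call $x$ a *flat level* of arm $j$ if $\underline\mu_j=x$ on a nondegenerate interval. If two arms share a flat level, then $\underline\mu_j(q)=\underline\mu_k(q')$ for some positive rationals $q,q'$. By independence and (B), this has probability zero. We work on the event that no flat level is shared and all $M_j$ are finite.

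*Stability.* Let $\boldsymbol x(t)$ and $\boldsymbol y(t)$ be allocations satisfying (1), possibly for different schedules or with a shifted time origin. Suppose they have the same set $K$ of available arms on some time interval. If $x_k<y_k$ and $x_j>y_j$ at such a time, for some $j,k\in K$, then

$$
\underline\mu_k(x_k)\ge\underline\mu_k(y_k)=\underline\mu_j(y_j)\ge\underline\mu_j(x_j)=\underline\mu_k(x_k).
$$

This would give a shared flat level. Hence $\sum_{j\in K}|x_j-y_j|=|\sum_{j\in K}(x_j-y_j)|$. The right side is constant on the interval, because both allocations put all their effort into $K$. The other coordinates do not move.

Thus $\|\boldsymbol x-\boldsymbol y\|_1$ is constant while the available sets agree, and it changes at rate at most 2 otherwise. This proves uniqueness. It also proves (i), since allocations are 1-Lipschitz in time.

For (ii), take $\boldsymbol x(t)=\boldsymbol\tau(t;\boldsymbol d)$ and $\boldsymbol y(t)=\boldsymbol\tau(t+r;\boldsymbol d+r\boldsymbol1)$. Their available sets always agree, so $\|\boldsymbol y-\boldsymbol x\|_1=r=\sum_j(y_j-x_j)$. Therefore $\boldsymbol y\ge\boldsymbol x$.

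*Existence.* For $\rho>0$, define the *$\rho$-agent* as follows. In round $r=1,2,\dots$ it visits the arms in order. It works on each arm until the estimate first reaches $-r\rho$ or the arm is no longer available. Some arm is never discarded and has a finite minimum, so there are finitely many rounds.

During round $r$, every envelope is at least $-r\rho$, and the envelope of every available arm is at most $-(r-1)\rho$. So (1) holds up to an error $\rho$. By the Arzelà–Ascoli theorem, these allocations have locally uniform limit points as $\rho\to0$, and each limit point satisfies (1). By uniqueness, the $\rho$-agent's allocation converges to $\boldsymbol\tau(\cdot;\boldsymbol d)$. □

#### A.1.2 Proof of Lemma 2

For (i), inequality (1) gives
$$\underline\mu_j(\tau_j(t))\ge\underline\mu_k(\tau_k(t))\ge\underline\mu_k(u)>\underline\mu_j(u'),$$
and so $\tau_j(t)<u'$.

For (ii), when all drifts are equal the two probabilities are $1/2$ and $1/J$, by symmetry and (B). Lowering the drift of an arm lowers its envelope on every path, which proves both bounds.

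Now let $\Delta_j>0$, and let $F_k$ be the distribution function of $M_k$. By (B), $F_1<F_j$ on $(-\infty,\min(0,\mu_j))$, and $M_j$ lies in this interval almost surely. Therefore

$$
\lim_{u\to\infty}\mathbb P\big(\underline\mu_1(u)\le\underline\mu_j(u)\big)=\mathbb P(M_1\le M_j)=\int F_1\,dF_j<\int F_j\,dF_j=\tfrac12.\qquad\square
$$

#### A.1.3 Proof of Lemma 3

(i) The bound of Lemma 1(i) is preserved by scaling and expectation. It also gives continuity in $h>0$, and it shows that $\boldsymbol m(s;\boldsymbol d)$ depends only on the numbers $d_j\wedge s$. At $\boldsymbol\mu=\boldsymbol0$, all arms with $d_j\ge s$ therefore have the same expected effort at $s$. This characterizes the equal division.

By (C), the relative entropy between the laws of one agent's history up to time $hs$ is at most $\frac12hs\|\boldsymbol\mu-\boldsymbol\lambda\|^2_\infty$. Since $\tau_j(hs)/h\in[0,s]$, Pinsker's inequality gives the stated estimate. Taking $\boldsymbol\lambda=\boldsymbol0$ gives continuity at $h=0$.

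(ii) and (iii) are immediate for $h=0$. For $h>0$, let
$$E_k(r)=\{M_k>\underline\mu_j(hr/J)\text{ for all }j\ne k\}.$$
This event has positive probability, because the arms are independent and each $\underline\mu_j(hr/J)$ is unbounded below. On $E_k(r)$, Lemma 2(i) shows that the other arms together receive less than $hr$ effort for as long as $k$ is available. Taking $r=1$ proves (ii).

By Lemma 1(ii), the shift in (iii) adds to the allocation a nonnegative vector with sum $hr$. On $E_k(r)$, its $k$th coordinate must be positive. This proves (iii). □

#### A.1.4 Proof of Lemma 4

The case $h=0$ is immediate. For $h>0$, we first show that $\mathbb E[\tau_l(t;\boldsymbol d)]$ is non-increasing in $\mu_k$ for every $l\ne k$. By bounded convergence it suffices to treat the $\rho$-agent.

Let $\sigma_{l,r}$ be the effort at which $\hat\mu_l$ first reaches $-r\rho$. Put $\xi_{l,r}=\sigma_{l,r}-\sigma_{l,r-1}$, with $\xi_{l,r}=\infty$ if $\sigma_{l,r}=\infty$. If the visit to arm $l$ in round $r$ starts at time $c_{l,r}$, it ends at
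$$\max\{c_{l,r},\min(c_{l,r}+\xi_{l,r},d_l)\}.$$
By induction, every starting time is a non-decreasing function of all the $\xi$'s. The effort on arm $l$ by time $t$ is

$$
\sum_r\min\{\xi_{l,r},\,(t\wedge d_l-c_{l,r})_+\}.
$$

For $k\ne l$, this is non-increasing in each $\xi_{k,r}$.

Given the past and $\sigma_{k,r-1}=s<\infty$, the strong Markov property shows that $\xi_{k,r}$ is the time a Brownian motion with drift $\mu_k+r\rho$ takes to reach $-\rho(1+s)$. For a fixed Brownian path, this time is non-decreasing in both $\mu_k$ and $s$. Construct the sequences for two values of $\mu_k$ using the same fresh Brownian motion in each round. By induction, every $\xi_{k,r}$ is at least as large under the larger drift. The other arms are independent of arm $k$, so the claim follows.

Since efforts sum to $t$, it also follows that $\mathbb E[\tau_k(t)]$ is non-decreasing in $\mu_k$. When $\mu_k=\mu_j$ and $t\le\min(d_j,d_k)$, the two expected efforts are equal by symmetry. Raising $\mu_k$ proves the lemma. □

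### A.2 Proofs for Section 5.1

We use the following standard consequence of Hölder's inequality.

**Lemma 7.** *Let $\zeta\le T$ be a stopping time and $F\in\mathcal H_\zeta$. If $\frac12\sum_k(\lambda_k-\mu_k)^2n_k(\zeta)\le V$ on $F$, then*
$$\sqrt{-\log\mathbb P_{\boldsymbol\lambda}(F)}\le\sqrt{-\log\mathbb P_{\boldsymbol\mu}(F)}+\sqrt V.$$

*Proof.* Write the density in (C) as $\Xi=e^{X-Y}$, where $\langle X\rangle=2Y$. For $a>0$ we have $\Xi^{-a}=e^{-aX-a^2Y}e^{a(1+a)Y}$, so $\mathbb E_{\boldsymbol\mu}[1_F\Xi^{-a}]\le e^{a(1+a)V}$. Hölder's inequality gives $\mathbb P_{\boldsymbol\mu}(F)\le\mathbb P_{\boldsymbol\lambda}(F)^{a/(1+a)}e^{aV}$. Equivalently,
$$-\log\mathbb P_{\boldsymbol\lambda}(F)\le(1+1/a)\big(-\log\mathbb P_{\boldsymbol\mu}(F)\big)+(1+a)V.$$
Minimizing over $a$ completes the proof. □

#### A.2.1 Proof of Theorem 1

Let $\boldsymbol\mu^0$ have its first two entries equal to $1/2$ and its other entries distinct in $[0,1/4]$. Put $\boldsymbol\mu^\pm=\boldsymbol\mu^0\pm\delta\boldsymbol e_1$, with $0<\delta<1/4$. Under $\boldsymbol\mu^0$, the probability $p_K=\mathbb P(M_2>\underline\mu_1(K))$ tends to $1/2$ as $K\to\infty$.

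Let $\zeta=D_2\wedge(T/2)$ and $F=\{n_1(\zeta)\le IK\}$. By Lemma 2(i), $\mathbb P_{\boldsymbol\mu^0}(F)\ge p_K^I$. Hence one of the events
$$F^+=F\cap\{D_2>T/2\},\qquad F^-=F\cap\{D_2\le T/2\}$$
has probability at least $p_K^I/2$. For the corresponding sign, Lemma 7 gives

$$
-\log\mathbb P_{\boldsymbol\mu^\pm}(F^\pm)\le\Big(\sqrt{I\log(1/p_K)+\log2}+\delta\sqrt{IK/2}\Big)^2.
$$

Fix $\beta'\in(\beta,1-b)$. Choose $K$ large and then $\delta$ small, so that the right side is at most $\beta'\log T$ for all large $T$.

Under $\boldsymbol\mu^+$, the event $F^+$ forces effort at least $I(T/2-K)$ onto arms with gap at least $\delta$. Under $\boldsymbol\mu^-$, arm 2 is the unique best arm, and $F^-$ forces effort at least $IT/2$ onto such arms. One of the two regrets is therefore at least $\delta(T/2-K)T^{-\beta'}$, which exceeds $T^b$ for large $T$. □

#### A.2.2 Proof of Lemma 5

Note that $h_T/\eta=L\log L/I=O(\log\log T)$, so all the times involved precede $T$.

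Let $\Gamma$ be the set of multiples of $1/L$ in $[0,1/\eta]$. Fix $s\in\Gamma$ and a schedule $\boldsymbol d$ with entries in $\Gamma\cup\{\infty\}$. The variables $\tau^i_j(h_Ts;h_T\boldsymbol d)$ are independent across agents and lie in $[0,h_T/\eta]$. Their sum has mean $Lm_j(s;\boldsymbol d,\boldsymbol\mu,h_T)$. By Hoeffding's inequality and $h_T\le1$, a deviation above $L^{2/3}/2$ has probability at most $2e^{-\eta^2L^{1/3}/2}$. We take a union bound over the $O((L/\eta)^{J+1})$ choices of $s$, $\boldsymbol d$ and $j$.

For general $s$ and $\boldsymbol d$, replace entries above $1/\eta$ by $\infty$, and round $s$ and the other entries down to $\Gamma$. By Lemma 1(i), the sum and its mean each change by at most $2J+1$. The estimate therefore holds for all schedules simultaneously, and in particular for $\boldsymbol D/h_T$.

Finally, $\langle W_j\rangle\le L/\eta$ on this time interval. The exponential martingale inequality bounds the probability that $|W_j|$ exceeds $L^{2/3}$ there by $2e^{-\eta L^{1/3}/2}$. □

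#### A.2.3 Proof of Proposition 1

Construct a schedule forward in time by discarding each $j\in U$ when $m_j$ reaches $4/\Delta_j^2$. These times are finite by Lemma 3(ii). At time $d_j$, Lemma 4 gives $m_1\ge m_j$, and so
$$G_j\ge\frac{m_j}2\min_y\big[(y-\mu_j)^2+(\mu_1-y)^2\big]=\frac{m_j\Delta_j^2}4=1.$$
The schedule is feasible and costs $\sum_{j\in U}4/\Delta_j$.

By Lemma 3(i) and (ii), the objective of (3) is continuous in $(d_j)_{j\in U}$ and has compact sublevel sets. Hence the infimum is attained. If $G_j(\boldsymbol x,\boldsymbol\mu)>0$, then $x_j>0$, and the expression minimized in (2) has a positive derivative at $y=\mu_1$. Its minimizer therefore lies below $\mu_1$, and $G_j<x_j\Delta_j^2/2$. This proves the strict lower bound.

Let $h=0$. At time $d_j$, no arm has more effort than arm $j$. Feasibility therefore requires $m_j(d_j;\boldsymbol d)\ge1/G_j(\boldsymbol1,\boldsymbol\mu)$. Conversely, discard each $j\in U$ when its effort reaches this value. The identity
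$$G_j(\boldsymbol1,\boldsymbol\mu)=\min_{y\in\mathbb R}\tfrac12\Big[(y-\mu_j)_+^2+\sum_k(\mu_k-y)_+^2\Big]$$
shows that better arms are discarded no earlier than worse ones. Only $j$ and better arms enter (2), so this schedule is feasible. This proves the formula for $C(\boldsymbol\mu,0)$, which equals $4/\Delta_2$ when $J=2$.

Finally, let $J=2$ and $h>0$. At time $d_2$ we have $G_2=\Delta_2^2m_1m_2/(2d_2)$. Feasibility gives $d_2\ge8/\Delta_2^2$ and $\Delta_2^2m_2\ge2d_2/m_1$. By Lemma 2(i),
$$\frac{m_1}{d_2}\le1-\mathbb P\big(M_2>\underline\mu_1(K)\big)+\frac K{hd_2}.$$
As $\Delta_2\to0$ and then $K\to\infty$, the right side tends to $1/2$. Hence $\liminf\Delta_2C\ge4$. □

#### A.2.4 Proof of Theorem 2

Assume $U\neq\emptyset$, since otherwise there is nothing to prove. Let $C_\theta$ be the value of (3) with $\theta$ on the right of the constraints, and write $C=C_1$.

**Lemma 8.** *$C_\theta\to C$ as $\theta\to1$.*

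*Proof.* The value is non-decreasing in $\theta$. The limit from below follows from continuity and the compactness of sublevel sets.

For the limit from above, replace an optimal schedule $\boldsymbol d$ by $\boldsymbol d+r\boldsymbol1$. By Lemma 3(iii), the effort vector at each discarding time increases, and its first coordinate increases strictly. At the new effort vector the minimizer in (2) lies below $\mu_1$, as shown in A.2.3. So each $G_j$ increases strictly, and the shifted schedule is feasible for some $\theta>1$. Its cost tends to $C$ as $r\to0$. □

Fix $\delta\in(0,1/2)$. By Lemma 3(ii), choose $A$ such that $\Delta_jm_j(A;\boldsymbol d)\ge C+1$ whenever $j\in U$ and $d_j\ge A$. We claim that, for every arm $j$,

$$
\mathbb P_{\boldsymbol\mu}\big(D_j\le Ah_T,\ G_j(\boldsymbol n(D_j)/L,\boldsymbol\mu)\le1-\delta\big)\to0.\tag{5}
$$

The set $\{\boldsymbol x\ge0:\|\boldsymbol x\|_1\le A,\ G_j(\boldsymbol x,\boldsymbol\mu)\le1-\delta\}$ is compact. It is therefore covered by finitely many of the open sets
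$$O_{\boldsymbol\lambda}=\Big\{\boldsymbol x:\tfrac12\sum_kx_k(\mu_k-\lambda_k)^2<1-\delta/2\Big\},$$
where $j$ is the unique best arm of $\boldsymbol\lambda$. For one such $\boldsymbol\lambda$, let $F=\{D_j\le Ah_T,\ \boldsymbol n(D_j)/L\in O_{\boldsymbol\lambda}\}$.

Under $\boldsymbol\lambda$, the event $F$ causes a loss of order $IT$. Consistency gives $-\log\mathbb P_{\boldsymbol\lambda}(F)\ge(1-o(1))L$. Lemma 7 then yields
$$\sqrt{-\log\mathbb P_{\boldsymbol\mu}(F)}\ge\big(1-\sqrt{1-\delta/2}-o(1)\big)\sqrt L,$$
which proves (5).

With probability tending to one, $\mathcal F$ holds and none of the events in (5) occurs. Consider such an outcome. No optimal arm is discarded by time $Ah_T$, since $G_j=0$ for optimal $j$. By Lemma 3(i), $\boldsymbol n(h_Ts)/L=\boldsymbol m(s;\boldsymbol D/h_T,\boldsymbol\mu,h)+o(1)$, uniformly for $s\le A$.

If some $j\in U$ is still available at time $Ah_T$, then $\sum_k\Delta_kn_k(T)\ge(C+1-o(1))L$. Otherwise, take $\boldsymbol D/h_T$ and set its entries outside $U$ to $\infty$, which changes nothing up to time $A$. For large $T$ this schedule is feasible for $C_{1-2\delta}$, so the loss is at least $(C_{1-2\delta}-o(1))L$.

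Thus $\liminf Z_\pi/L\ge C_{1-2\delta}$. Let $\delta\to0$ and apply Lemma 8. □

### A.3 Proofs for Section 5.2

#### A.3.1 Proof of Lemma 6

Integrating the martingale $\exp(zW_j-z^2n_j/2)$ against a standard normal $z$ gives
$$(1+n_j)^{-1/2}\exp\Big(\frac{W_j^2}{2(1+n_j)}\Big).$$
By Ville's inequality, this process reaches $2JIT$ with probability at most $1/(2JIT)$. While it stays below that level,
$$W_j^2<(1+n_j)\big(2\log(2JIT)+\log(1+IT)\big)\le\ell(1+n_j),$$
so the confidence bounds of arm $j$ hold.

By orthogonality, the product of these $J$ processes is also a nonnegative martingale starting at 1. It equals $e^{\Phi(t,\boldsymbol\mu)}$. An optimal arm can be rejected only if this product reaches $2IT$, which has probability at most $1/(2IT)$. A union bound completes the proof. □

#### A.3.2 Proof of Theorem 3

We prove a pathwise bound that also applies to $\pi^\star$. Consider any policy that discards only rejected arms before a deterministic time $t_1\ge0$, and follows Definition 2 from $t_1$ on.

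Call arm $j$ *poor* if $\Delta_j>\epsilon$. For a poor arm, put
$$v_j=1+\frac{16\ell}{\Delta_j^2}\le N_j,\qquad Q_j(u)=\{i:\underline\mu^i_1(u)>\underline\mu^i_j(u)\}.$$
Let $\mathcal G$ be the event that $Q_j(v_j)\ne\emptyset$ for every poor $j$. Let $X$ be the number of poor arms with $|Q_j(8v_j/I)|<I/4$. Neither depends on the planner's decisions. By Lemma 2(ii) and Hoeffding's inequality,

$$
\mathbb P(\mathcal G^c)\le J2^{-I},\qquad \mathbb E[X]\le Je^{-I/8}.\tag{6}
$$

**Lemma 9.** *On $\mathcal E$, the following hold.*

*(i) At any $t\in[t_1,T]$, at most one available arm $j$ has $n_j(t)\ge N_j$.*

*(ii) If a poor arm $j$ is available at $t\in[t_1,T]$ and $n_j(t)\ge v_j$, then arm 1 is available and $n_1(t)<v_j$.*

*(iii) If $\mathcal G$ also holds, then $\sum_{j\text{ poor}}n_j(T)\le It_1+(17+IX)N$.*

*Proof.* (i) Suppose arms $j$ and $k$ both qualify, with $g=\mu_k-\mu_j\ge0$. Since $g_j,g_k\le g$, (4) shows that both half-widths are at most $\max(\epsilon,g)/4$.

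If $g\le\epsilon$, each of the two arms has $C^+-\epsilon\le C^-\le a$. The one with the smaller $a$ then meets the discarding condition. If $g>\epsilon$, then
$$a_k>\mu_k-g/2=\mu_j+g/2>C_j^+>\mu_j\ge a_j,$$
so $j$ meets it. Either case contradicts the availability of both arms.

(ii) By (4), $C_j^+(t)<\mu_j+\Delta_j/2$. If arm 1 is available and $n_1(t)\ge v_j$, then $a_1>\mu_1-\Delta_j/2>C_j^+>a_j$. Arm $j$ would then have been discarded.

Suppose instead that arm 1 has been discarded. It is never rejected on $\mathcal E$, so it was discarded under Definition 2. From then on, some available arm $k$ has $a_k>\mu_1-\epsilon$. Since $j$ is poor, $\mu_1-\epsilon>\mu_j\ge a_j$, so $k\ne j$. Also $\mu_1-\epsilon>C_j^+(t)-\epsilon$. Again arm $j$ would have been discarded.

(iii) We may assume $N<\infty$. For a poor arm $j$, let $H_j$ be the interval of times in $[t_1,T]$ at which $j$ is available and $n_j\ge N_j$. Let $Y_j$ be the total effort on other arms during $H_j$.

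By (i), these intervals are disjoint, and during $H_j$ every other available arm $k$ has $n_k<N_k$. Therefore

$$
\sum_{j\text{ poor}}Y_j\le N,\qquad Y_j\le N-N_j.\tag{7}
$$

Suppose $H_j$ is nonempty, with right endpoint $t^*$. By (ii) and continuity, $t^*\le D_1$ and $n_1(t^*)\le v_j$. By Lemma 2(i), an agent $i\in Q_j(u)$ with $\tau^i_1(t^*)\le u$ has $\tau^i_j(t^*)<u$. Such an agent contributes at least $(|H_j|-u)_+$ to $Y_j$. We use this observation twice.

First take $u=v_j$. Every agent has $\tau_1^i(t^*)\le u$, and $Q_j(u)$ is nonempty on $\mathcal G$. Hence $|H_j|\le Y_j+v_j\le N$.

Next take $u=8v_j/I$. At most $I/8$ agents have $\tau_1^i(t^*)>u$. If $|Q_j(u)|\ge I/4$, then at least $I/8$ agents contribute, and $I|H_j|\le8Y_j+8v_j$.

Use the second bound where it applies, and the first for the remaining $X$ arms. By (7), $I\sum_j|H_j|\le16N+IXN$. All other effort on poor arms is spent either before $t_1$ or while $n_j<N_j$. It totals at most $It_1+N$. □

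To prove Theorem 3, apply Lemma 9(iii) with $t_1=0$ on $\mathcal E\cap\mathcal G$. Bound the effort by $IT$ on the complement, and use (6) and Lemma 6. □

#### A.3.3 Proof of Theorem 4

Assume $U\ne\emptyset$. It suffices to show that $\limsup Z_{\pi^\star}/L\le C=C(\boldsymbol\mu,h)$ along any sequence of horizons with $h_T\to h\in[0,\log2]$. The first assertion then follows from Proposition 1 by passing to subsequences. In particular $\pi^\star$ is consistent, and Theorem 2 gives the second assertion.

We take $T$ large enough that $h_T\le1$ and every arm in $U$ is poor for $\epsilon=1/L$. In Steps 1 to 3 we work on $\mathcal F$, and all error terms are uniform on that event.

*Step 1: estimation.* Nothing is discarded before $t_0$. By Lemma 3(i), each arm has scaled expected effort $\eta/J+O(\eta^{3/2})$ at that time. Hence $n_k(t_0)\ge\eta L/(2J)$ for all $k$. The empirical drifts $\bar\mu_k(t)=S_k(t)/n_k(t)$ therefore satisfy

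$$
\|\bar{\boldsymbol\mu}(t)-\boldsymbol\mu\|_\infty\le\frac{2JL^{-1/3}}{\eta}\qquad(t_0\le t\le t_1).\tag{8}
$$

This bound is $o(\eta)$, so $\tilde U=U$. Write $\tilde{\boldsymbol m}(s;\boldsymbol d)=\boldsymbol m(s;\boldsymbol d,\tilde{\boldsymbol\mu},h_T)$. The definition of $\mathcal F$, Lemma 3(i) and (8) give

$$
\boldsymbol n(h_Ts)=L\,\tilde{\boldsymbol m}(s;\boldsymbol D/h_T)+O(L^{3/4})\qquad(s\le1/\eta).\tag{9}
$$

*Step 2: the plan is nearly optimal.* Fix $\delta>0$. By Lemma 8, some schedule costs at most $C+\delta$ and satisfies all constraints of (3) with a right side $\theta>1$. Round its finite entries up to multiples of $\eta$. By joint continuity, for large $T$ the rounded schedule is feasible for the planner's problem and has estimated cost at most $C+2\delta$. Thus $\tilde{\boldsymbol d}$ exists and has estimated cost at most $C+2\delta$.

*Step 3: the plan is carried out.* We use induction over the planned times. Suppose all arms planned for times before $t=h_T\tilde d_j$ were discarded on time. Then (9) holds at $s=\tilde d_j$ with $\tilde{\boldsymbol d}$ in place of $\boldsymbol D/h_T$.

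Put $n_k'=n_k(t)^2/(1+n_k(t))$, which is within 1 of $n_k(t)$. Then
$$\min_{\boldsymbol\lambda:\,\lambda_j=\max_k\lambda_k}\Phi(t,\boldsymbol\lambda)=G_j(\boldsymbol n',\bar{\boldsymbol\mu}(t))-O(\log L).$$
For drifts in a fixed cube, the minimization over $\boldsymbol\lambda$ in (2) can be restricted to that cube. Hence
$$|G_j(\boldsymbol x,\boldsymbol\nu)-G_j(\boldsymbol x',\boldsymbol\nu')|=O\big(\|\boldsymbol x-\boldsymbol x'\|_1+\|\boldsymbol x\|_1\|\boldsymbol\nu-\boldsymbol\nu'\|_\infty\big).$$
By (8), (9) and $\|\boldsymbol n'\|_1\le L/\eta$, the minimum of $\Phi$ is at least
$$L\,G_j\big(\tilde{\boldsymbol m}(\tilde d_j;\tilde{\boldsymbol d}),\tilde{\boldsymbol\mu}\big)-O(L^{3/4})\ge(1+\eta)L-O(L^{3/4})>\log(2IT).$$

So arm $j$ is rejected and is discarded on time. By induction, this holds for every suboptimal arm. By (8), (9) and Step 2, the loss on $\mathcal F$ is at most $(C+2\delta+o(1))L$.

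*Step 4: the remaining outcomes.* Here $N=O(L^3)$, $It_1=L/\eta$ and $I\ge L$. By Lemma 9(iii), Lemma 5 and (6), the event $\mathcal F^c\cap\mathcal E\cap\mathcal G$ contributes at most
$$O(L^3)\big(e^{-L^{1/4}}+Ie^{-I/8}\big)=o(1)$$
to the regret. The event $\mathcal E^c$ contributes $O(1)$ by Lemma 6.

Finally, $v_j\to\infty$ for each $j\in U$. By Lemma 2(ii), there is a constant $q\in(0,1/2)$, depending on $\boldsymbol\mu$, such that $\mathbb P(\mathcal G^c)\le Jq^I$ for large $T$. The contribution of $\mathcal G^c$ is therefore of order at most
$$ITq^I=\exp\big(I(h_T+\log q)\big).$$
This tends to zero because $h\le\log2$.

Adding the contributions and letting $\delta\to0$ completes the proof. □

### A.4 Proof of Theorem 5

Throughout, $2^{-I}=T^{-\beta+o(1)}$ and $(1-1/J)^I=T^{-\kappa+o(1)}$.

*Upper bound.* Use $\pi^\epsilon$ with $\epsilon=T^{-(1+\kappa)/3}$. Arms that are not poor cost at most $\epsilon IT$ in total.

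For a poor arm $j$, let $F_j$ be the event that some agent $i$ has $\underline\mu^i_1(v_j)>\underline\mu^i_k(v_j)$ for all $k\ne1$. By Lemma 2(ii), $\mathbb P(F_j^c)\le(1-1/J)^I$.

On $F_j$, if arm 1 is available at a time $t\ge Jv_j$, then $n_1(t)\ge v_j$. Otherwise Lemma 2(i) would make all $J$ efforts of that agent smaller than $v_j$. By Lemma 9(ii), it follows that $n_j(T)\le IJv_j$ on $\mathcal E\cap F_j$. Since $\Delta_j\le1$, on this event
$$\Delta_jn_j(T)\le IJ+\min\{IT\Delta_j,\,16IJ\ell/\Delta_j\}\le IJ+4I\sqrt{J\ell T}.$$

On $\mathcal E\cap\mathcal G\cap F_j^c$, Lemma 9(iii) gives $n_j(T)\le(17+IJ)N$, where $N\le J(1+16\ell/\epsilon^2)$. Using (6) and Lemma 6 for the other outcomes, we obtain, uniformly over $[0,1]^J$,
$$Z_{\pi^\epsilon}\le T^{o(1)}\big(\epsilon T+T^{1/2}+T^{-\kappa}\epsilon^{-2}+T^{1-\beta}\big).$$
The first and third terms both equal $T^{(2-\kappa)/3}$.

*Lower bound.* The exponent $1-\beta$ follows from Theorem 1. For the other two, let $\boldsymbol\mu^0=(\frac12,\dots,\frac12)$.

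For some $j\in\{1,2\}$, the event $\{n_j(T)\le IT/2\}$ has probability at least $1/2$ under $\boldsymbol\mu^0$. Raise $\mu_j$ by $\frac12(IT)^{-1/2}$. By Lemma 7, the event still has probability bounded away from zero. The regret is then $\Omega(\sqrt{IT})$.

Now let $s=T^{2/3}$, $\zeta=s\wedge\min_jD_j$, and $F=\{n_1(\zeta)\le IK\}$. By Lemma 2(i), $\mathbb P_{\boldsymbol\mu^0}(F)\ge p_K^I$, where
$$p_K=\mathbb P_{\boldsymbol\mu^0}\Big(\max_{k\ne1}M_k>\underline\mu_1(K)\Big)\longrightarrow1-\frac1J\quad\text{as }K\to\infty.$$
The event $F$ is covered by $F\cap\{\min_jD_j>s\}$ and the $J$ events $F\cap\{D_j=\zeta\}$. One of these, call it $F'$, has probability at least $p_K^I/(J+1)$. Fix $\delta\in(0,1/2)$ and $K\ge1$, and define $\boldsymbol\lambda$ as follows.

- If $F'=F\cap\{\min_jD_j>s\}$, raise $\mu_1$ by $\delta$. The loss on $F'$ is at least $\delta I(s-K)$.
- If $F'=F\cap\{D_j=\zeta\}$, raise $\mu_j$ by $\delta s^{-1/2}$. The loss on $F'$ is at least $\delta s^{-1/2}I(T-s)$.

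In both cases the loss is $\Omega(T^{2/3})$, and Lemma 7 applies with $V=\delta^2IK/2$. For any $\kappa'>\kappa$, choosing $K$ large and then $\delta$ small gives $\mathbb P_{\boldsymbol\lambda}(F')\ge T^{-\kappa'}$ for all large $T$. Hence $Z^*(T)\ge T^{2/3-\kappa-o(1)}$. □
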